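# Burn-in, Batching or Warm-up: The Minimax Rate of Thresholded SGD for Sparse Online Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how accurately a sparse regression vector can be learned by alternating stochastic gradient descent (SGD) with thresholding. The procedures we consider start from any offline estimator based on $n$ samples. They then process $N$ further samples in batches of size at most $B$, with stepsizes that may grow by a factor of at most $W$. The thresholding rule is any symmetric, order-preserving shrinkage; it may couple the coordinates and change with time. For Gaussian design with $p\ge 2N$ predictors, $s$ of them active, the best squared error attainable with bounded iterates is
$$\frac sN+s\cdot\min\Big\{\frac1n,\ \frac1B,\ \frac{\sqrt p}{WN^{3/2}}\Big\},$$
up to logarithmic factors and capped at one. Reaching the offline rate therefore requires a burn-in or batch almost as large as the whole stream, or a stepsize warm-up by a factor of about $\sqrt{p/N}$. Such a warm-up suffices by itself, with one sample per step, no burn-in, and correlated predictors.

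## 1 Introduction

We study the linear model
$$y=\mathbf x^{\mathrm T}\theta_*+\varepsilon,\qquad \mathbf x\sim\mathcal N(0,\Sigma),\quad \varepsilon\sim\mathcal N(0,1),\tag{1.1}$$
with $\varepsilon$ independent of $\mathbf x$. The unknown vector lies in $\Theta_s=\{\theta\in\mathbb R^p:\|\theta\|_0\le s,\ \|\theta\|\le1\}$, where $\|\cdot\|$ is the Euclidean norm. Independent samples arrive in a stream whose length $N$ is smaller than $p$. For well-conditioned $\Sigma$, an offline method such as the Lasso has squared error of order $s\log p/N$.

**Stochastic Gradient Descent with Thresholding.** The most direct online method takes a gradient step and then shrinks the result:
$$\theta^{(t)}=\Phi_t\Big(\theta^{(t-1)}+\eta_t\big(y_t-\mathbf x_t^{\mathrm T}\theta^{(t-1)}\big)\mathbf x_t\Big).\tag{1.2}$$
Different maps $\Phi_t$ give truncated gradient (Langford et al., 2009), proximal SGD (Duchi & Singer, 2009) and stochastic hard thresholding (Nguyen et al., 2017).

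Fan et al. (2018) let $\Phi_t$ keep the $k_0$ largest entries. They start (1.2) from an offline *burn-in* estimator based on $n$ samples, and assume that every nonzero coefficient is large enough for the burn-in to find it. In their simulations the method fails from a poor start, and recovers when truncation is made less frequent. This raises the question we answer. Can a better rule or a better stepsize schedule replace the offline stage, and if not, how much of the data must be processed offline?

**Stepsize Warm-up.** The answer depends on the *warm-up ratio* $\max_{t\le u}\eta_u/\eta_t$, which equals one for every constant or decreasing schedule. With ratio at most $W$, the best possible refinement has error of order
$$\frac sN\Big(1+\frac{\sqrt{p/N}}{W}\Big),$$
unless the burn-in, a single batch or the zero vector is already more accurate than this.

**Contributions.**

(i) We prove a lower bound that holds simultaneously for all burn-in estimators, thresholding rules, stepsize schedules, batch sizes and trajectory averages in the class of §2. The rule need not be continuous or act entrywise. See §3.

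(ii) For every $W$ we give a single-sample algorithm that starts from zero and matches this bound. It allows an unknown correlated design and needs no minimal signal strength. See §4.

(iii) Together these give the minimax rate of the class (Theorem 2.3). In particular, for small burn-ins and batches, warm-up changes the sample complexity from polynomial in $p$ to polylogarithmic, and no choice of rule can substitute for it.

**More literature.** Our lower bound concerns a class of algorithms and is not information-theoretic. Dual averaging methods, which lie outside the class, depend only logarithmically on $p$ (Agarwal et al., 2012; Steinhardt et al., 2014). Yang & Sun (2026) avoid the burn-in by storing a $p\times p$ summary, and Shen et al. (2026) find missing variables from a separate statistic of past data. Memory lower bounds (Steinhardt & Duchi, 2015) do not explain our rate, since (1.2) may store $p$ numbers.

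Within the class, the general bounds of Langford et al. (2009) and Duchi & Singer (2009) involve the squared norm of the stochastic gradient, which is of order $p$ here. Zhou et al. (2018) analyze hard thresholding with growing batches. Wang et al. (2017) derive a scaling limit of (1.2) for $N$ proportional to $p$.

Two works are closest in aim. Liu & Barber (2020) optimize over thresholding operators when gradients are exact. Zhou & Lin (2026) show that frequent hard thresholding can block true variables while infrequent thresholding lets noise accumulate. We know of no published work that gives the sample complexity of this conflict over all rules and schedules.

Warm-up has been explained through curvature (Alimisis et al., 2025), whereas the curvature here is constant. Cyclical schedules have been used to recover pruned weights (Srinivas et al., 2022). Geometric growth from a small scale also underlies the offline method of Vaškevičius et al. (2019).

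In §2 we define the class and state the main theorem. The lower and upper bounds are in §3 and §4, and §5 concludes. All proofs are in the appendices.

## 2 Thresholding Framework and Phase Transition

Write $L=\log p$ and $\mathrm{soft}(w,\lambda)=\mathrm{sign}(w)(|w|-\lambda)_+$, applied entrywise. Throughout, $p$ is sufficiently large, $1\le s,B\le N\le p/2$, $0\le n\le N$ and $W\ge1$. Positive constants $c,C$ may change from line to line.

**Definition 2.1 (Thresholding rule).** A measurable map $\Phi:\mathbb R^p\to\mathbb R^p$ is a thresholding rule if, for almost every $w$:

(i) (Symmetry) $\Phi(Uw)=U\Phi(w)$ for every signed permutation matrix $U$;

(ii) (Shrinkage) $\Phi_j(w)$ lies between $0$ and $w_j$;

(iii) (Order) $|w_i|\ge|w_j|$ implies $|\Phi_i(w)|\ge|\Phi_j(w)|$.

Examples are the identity, top-$k$ truncation, hard and soft thresholding, the SCAD, MCP and sorted-$\ell_1$ proximal maps, and projection onto an $\ell_1$ or $\ell_2$ ball.

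Fix a constant $R\ge9$, and let $c_0$ be a small absolute constant.

**Definition 2.2 (Procedures).** A procedure in $\mathcal P(n,B,W)$ has the following steps.

- *Burn-in.* Compute any estimator $\theta^{(0)}$ from $n$ samples.
- *Refinement.* Fix $b\le B$ and $M\le N/b$. For $t=1,\dots,M$, draw a fresh batch $(X_t,\mathbf y_t)$ of size $b$ and set
$$\mathbf r_t=\mathbf y_t-X_t\theta^{(t-1)},\qquad \widetilde\theta^{(t)}=\theta^{(t-1)}+\eta_tX_t^{\mathrm T}\mathbf r_t,\qquad\theta^{(t)}=\Phi_t(\widetilde\theta^{(t)}).$$
The rule $\Phi_t$ may depend on $t$, on $\mathbf r_1,\dots,\mathbf r_t$ and on the sorted absolute values of earlier iterates. The stepsizes are deterministic, with
$$0<\eta_t\le\frac{c_0}{R(b+L)},\qquad\max_{t\le u}\frac{\eta_u}{\eta_t}\le W.\tag{2.1}$$
- *Output.* Return a fixed convex combination $\widehat\theta$ of $\theta^{(0)},\dots,\theta^{(M)}$.

The first condition in (2.1) allows a learning rate $b\eta_t$ of constant order once $b\ge L$. Under it, the two-step algorithm of Fan et al. (2018) belongs to $\mathcal P(n,1,1)$, as do its periodic and averaged variants.

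Let $\mathcal E(n,B,W)$ be the infimum of all $\epsilon$ for which some procedure in the class satisfies
$$\inf_{\theta_*\in\Theta_s}\mathbb P\Big(\max_t\|\theta^{(t)}\|\le R,\ \ \|\widehat\theta-\theta_*\|^2\le\epsilon\Big)\ge\frac9{10}.$$
The norm requirement is automatic for procedures that project onto the ball of radius $R$.

**Theorem 2.3.** Let $\Sigma=I_p$ and
$$\mathfrak r=\min\bigg\{1,\ \frac sN+s\cdot\min\Big(\frac1n,\frac1B,\frac{\sqrt p}{WN^{3/2}}\Big)\bigg\}.$$
Then, with $c,C$ depending only on $R$,
$$cL^{-2}\,\mathfrak r\ \le\ \mathcal E(n,B,W)\ \le\ L^C\,\mathfrak r .$$

Up to powers of $L$, and when $s\ll N$, the theorem has three consequences.

- The offline rate $s/N$ is attainable if and only if $n\gtrsim N$, $B\gtrsim N$ or $W\gtrsim\sqrt{p/N}$.
- The three resources do not reinforce each other. Using all of them is no better than using the best one.
- Single-sample refinement improves on a burn-in of size $n\ge s$ only when $N$ exceeds both $n$ and $(pn^2/W^2)^{1/3}$.

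**Remark.** A diffusion heuristic, not used in the proofs, explains the rate. Telling a coefficient of size $a$ from zero takes about $a^{-2}$ samples. A coordinate kept for that long at stepsize $\eta_0$ wanders to height $\eta_0/a$. Since the iterate is bounded, only $a^2/\eta_0^2$ coordinates can be tested at once. There is time for $Na^2$ rounds of tests, so we need $Na^4/\eta_0^2\gtrsim p$. Fitting the coefficient afterwards needs a stepsize of order at least $1/N$, which forces $\eta_0\gtrsim1/(NW)$. Hence $a^2\gtrsim\sqrt p/(WN^{3/2})$.

## 3 Lower Bound via Reflection

In this section $\Sigma=I_p$ and all constants are absolute. The two lemmas concern a procedure whose iterates always have norm at most $R$. They apply to any stretch of time during which the data follow (1.1) with a coefficient vector $\theta_\circ$ of norm at most one. Let $\mathcal F_t$ be the history after update $t$.

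The first lemma says that a null coordinate at or below zero has no advantage over any other null coordinate. Its proof adapts reflection coupling (Lindvall & Rogers, 1986; see Eberle & Majka, 2019, for discrete time) to two coordinates of the same chain.

**Lemma 3.1.** Suppose $\theta_{\circ,i}=\theta_{\circ,j}=0$ with $i\ne j$. Let $\tau$ be a stopping time with $\theta_j^{(\tau)}\le0$, and let $\varsigma$ be the sign of $\theta_i^{(\tau)}$, taken to be $1$ at zero. For every nonempty set $I$ of times in $[\tau,M]$ and every $v\ge0$,
$$\mathbb P\Big(\min_{t\in I}\theta_j^{(t)}>v\ \Big|\ \mathcal F_\tau\Big)\le\mathbb P\Big(\min_{t\in I}\varsigma\theta_i^{(t)}>v\ \Big|\ \mathcal F_\tau\Big)+p^{-5}.$$

The second lemma says that few null coordinates can keep their sign for long.

**Lemma 3.2.** Suppose $m\ge CL$ and $\eta_t\ge\eta_*$ for $t_0<t\le t_0+m$. Let $\mathcal K$ count the $i$ with $\theta_{\circ,i}=0$ for which $\theta_i^{(t)}$ has a constant nonzero sign on $[t_0,t_0+m]$. Then
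$$\mathbb E\,\mathcal K\le\frac{CR^2L}{\eta_*^2\,bm}+p^{-4}.$$

Over a short window a weak coefficient is statistically indistinguishable from a null one. The lemmas then show that it keeps returning to zero.

**Theorem 3.3.** Let $a>0$ satisfy $sa^2\le1$ and
$$\frac{CR^2}{N}\le a^2\le c\,\min\bigg\{\frac1{L^2\max(n,B)},\ \frac{\sqrt p}{RW(NL)^{3/2}}\bigg\}.\tag{3.1}$$
Let $\theta_*$ equal $a$ on a uniformly random set $S$ of size $s$, and zero elsewhere. Every procedure in $\mathcal P(n,B,W)$ satisfies
$$\mathbb P\Big(\max_t\|\theta^{(t)}\|\le R,\ \ \|\widehat\theta-\theta_*\|^2<\tfrac18\|\theta_*\|^2\Big)\le\frac1{10}.$$

**Remark.** Take $B=W=1$, $s\le n$, and $CnL^2\le N\le(pn^2)^{1/3}$ with $C$ depending on $R$. Then coefficients of order $1/(L\sqrt n)$ are not recovered. In this range, the assumption $\min_{j\in S}|\theta_{*,j}|\gtrsim\sqrt{L/n}$ of Fan et al. (2018) is necessary up to logarithms, whichever rule is used for refinement.

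## 4 Achieving the Optimal Rate via Warm-up

**Assumption 4.1.** The matrix $\Sigma$ has unit diagonal, smallest eigenvalue at least $\alpha>0$, and $\max_i\sum_j|\Sigma_{ij}|\le\beta$.

Constants in this section may depend on $\alpha$ and $\beta$. The algorithm uses these two bounds, but not $\Sigma$ or $s$. A larger warm-up ratio than $\sqrt{p/N}$ is not needed, so we assume $W\le\sqrt{p/N}$.

### 4.1 The Algorithm

Start from $\theta^{(0)}=0$, use one sample per step, and set
$$\theta_j^{(t)}=\mathrm{soft}\big(\widetilde\theta_j^{(t)},\eta_t\lambda\big)\cdot\mathbf 1\big\{|\widetilde\theta_j^{(t)}|>\eta_tz_t|r_t|\big\}.\tag{4.1}$$
This is the proximal map of a combined $\ell_0$ and $\ell_1$ penalty (Liu & Wu, 2007), with a hard threshold proportional to the current residual $r_t$.

Let $A$ be a large constant and $\delta$ a small one, with $1/\delta$ an integer. Put
$$\lambda^2=\frac{L^{A+7}\sqrt p}{WN^{3/2}},\qquad\nu=\Big\lfloor\frac N{L^3}\Big\rfloor,\qquad J=\lfloor\log_2W\rfloor,\qquad\eta=\frac{\delta^2}{4\nu},\qquad\eta_0=2^{-J}\eta,\qquad q=\frac{L^A}{\nu\lambda}.$$
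Define $z$ by $\mathbb P(|\mathcal N(0,1)|>z)=q$, and let $z_\infty=10\sqrt L$. A *cycle* consists of $J+2$ blocks of $\nu$ steps.

- *Search.* Block $0$ uses stepsize $\eta_0$ and $z_t=z$. A zero coordinate can become nonzero only when $|x_{t,j}|>z$.
- *Warm-up.* Block $k=1,\dots,J+1$ uses stepsize $2^{k-1}\eta_0$ and $z_t=z_\infty$. With high probability no new coordinate enters.

The *mass* of a time interval is the sum of its stepsizes, so a cycle has mass $\delta^2/2$. An *epoch* consists of $2/\delta$ cycles and has mass $\delta$. We run $\lfloor\delta L^2/2\rfloor$ epochs, which uses at most $N$ samples.

In the last step we also soft-threshold at level $2H$ and return the result, where $H=K\eta L/\lambda$ and $K$ is a large constant. The warm-up ratio is $2^J\le W$, and each step costs $O(p)$ time and memory.

### 4.2 Convergence

Assume $s\lambda^2\le c$. Write $\Delta^{(t)}=\theta^{(t)}-\theta_*$, and let $\mathbf g_t=-\Sigma\Delta^{(t-1)}$ be the conditional mean of $r_t\mathbf x_t$. Call $t$ a *reset* of $j$ if $\theta_j^{(t-1)}\theta_j^{(t)}\le0$. Let $\tau_*$ be the first time with $\|\Delta^{(t)}\|>8$.

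The next three lemmas hold on a common event of probability at least $1-1/p$.

**Lemma 4.2.** Consider an epoch completed by time $\tau_*$, during which $g_{t,j}$ has constant sign and magnitude at least $3\lambda$. All resets of $j$ in this epoch lie within two consecutive cycles.

**Lemma 4.3.** Let $\zeta$ and $\zeta'$ be the values of $\mathrm{soft}(\Delta^{(t)},2H)$ at the start and end of an epoch completed by time $\tau_*$. Then
$$\|\zeta'\|\le(1-\alpha\delta/2)\|\zeta\|+C\delta\lambda\sqrt s.$$

**Lemma 4.4.** The error norm never exceeds $8$, so $\tau_*=\infty$.

**Theorem 4.5.** Under Assumption 4.1, let $W\le\sqrt{p/N}$ and $s\lambda^2\le c$. The algorithm belongs to $\mathcal P(0,1,W)$. For every $\theta_*\in\Theta_s$, with probability at least $1-1/p$, its iterates have norm at most $9$ and
$$\|\widehat\theta-\theta_*\|^2\le Cs\lambda^2=CL^{A+7}\cdot\frac sN\cdot\frac{\sqrt{p/N}}W .$$

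## 5 Conclusion

Thresholded SGD uses one vector both to test candidate variables and to predict. Testing many candidates calls for a small stepsize, while fitting the selected ones calls for a large one. Theorem 2.3 gives the cost of this conflict up to logarithms. Without warm-up, the offline rate in high dimensions requires an essentially offline stage. With enough warm-up, that stage can be dropped.

## References

Agarwal, A., Negahban, S., & Wainwright, M. J. (2012). Stochastic optimization and sparse statistical recovery: An optimal algorithm for high dimensions. arXiv:1207.4421.

Alimisis, F., Islamov, R., & Lucchi, A. (2025). Why do we need warm-up? A theoretical perspective. arXiv:2510.03164.

Duchi, J., & Singer, Y. (2009). Efficient online and batch learning using forward backward splitting. *JMLR*, 10, 2899–2934.

Eberle, A., & Majka, M. B. (2019). Quantitative contraction rates for Markov chains on general state spaces. *Electronic Journal of Probability*, 24.

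Fan, J., Gong, W., Li, C. J., & Sun, Q. (2018). Statistical sparse online regression: A diffusion approximation perspective. *AISTATS*, PMLR 84.

Langford, J., Li, L., & Zhang, T. (2009). Sparse online learning via truncated gradient. *JMLR*, 10, 777–801.

Lindvall, T., & Rogers, L. C. G. (1986). Coupling of multidimensional diffusions by reflection. *Annals of Probability*, 14, 860–872.

Liu, H., & Barber, R. F. (2020). Between hard and soft thresholding: Optimal iterative thresholding algorithms. *Information and Inference*, 9, 899–933.

Liu, Y., & Wu, Y. (2007). Variable selection via a combination of the $L_0$ and $L_1$ penalties. *Journal of Computational and Graphical Statistics*, 16, 782–798.

Nguyen, N., Needell, D., & Woolf, T. (2017). Linear convergence of stochastic iterative greedy algorithms with sparse constraints. *IEEE Transactions on Information Theory*, 63, 6869–6895.

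Shen, Y., Zhang, Y., & Zhou, W.-X. (2026). SGD with dependent data: Optimal estimation, regret, and inference. arXiv:2601.01371.

Srinivas, S., et al. (2022). Cyclical pruning for sparse neural networks. arXiv:2202.01290.

Steinhardt, J., & Duchi, J. (2015). Minimax rates for memory-bounded sparse linear regression. *COLT*, PMLR 40, 1564–1587.

Steinhardt, J., Wager, S., & Liang, P. (2014). The statistics of streaming sparse regression. arXiv:1412.4182.

Vaškevičius, T., Kanade, V., & Rebeschini, P. (2019). Implicit regularization for optimal sparse recovery. arXiv:1909.05122.

Wainwright, M. J. (2019). *High-Dimensional Statistics*. Cambridge University Press.

Wang, C., Mattingly, J., & Lu, Y. M. (2017). Scaling limit: Exact and tractable analysis of online learning algorithms with applications to regularized regression and PCA. arXiv:1712.04332.

Yang, S., & Sun, Q. (2026). Online generalized sparse regression: How does overparametrization help? arXiv:2608.17466.

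Zhou, P., Yuan, X.-T., & Feng, J. (2018). Efficient stochastic gradient hard thresholding. *NeurIPS*.

Zhou, Z., & Lin, N. (2026). Adaptive iterative hard thresholding for online high-dimensional quantile regression. arXiv:2606.28652.

## A Deferred Proofs in §3

Given $\mathcal F_{t-1}$, each residual is centered Gaussian with variance $V=1+\|\theta^{(t-1)}-\theta_\circ\|^2\in[1,5R^2]$. Given the residuals as well, $\widetilde\theta^{(t)}$ has a density. The exceptional sets in Definition 2.1 therefore play no role.

### A.1 Proof of Lemma 3.1

Let $\mathbf u$ be the unit vector with $\mathbf u^{\mathrm T}w=(\varsigma w_i-w_j)/\sqrt2$, and let $U=I_p-2\mathbf u\mathbf u^{\mathrm T}$. This signed permutation exchanges $\varsigma w_i$ with $w_j$ and fixes $\theta_\circ$. Properties (ii) and (iii) give
$$\mathbf u^{\mathrm T}w>0\ \Longrightarrow\ \mathbf u^{\mathrm T}\Phi_t(w)\ge0.\tag{A.1}$$

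Consider an update $t>\tau$ and put $d=\mathbf u^{\mathrm T}\theta^{(t-1)}$. For sample $l$ of the batch, write $\mathbf x_l=\xi_l\mathbf u+\mathbf x_l^\perp$ and $\varepsilon_l'=\varepsilon_l-d\xi_l$. Its residual is
$$r_l=\varepsilon_l'+(\theta_\circ-\theta^{(t-1)})^{\mathrm T}\mathbf x_l^\perp .$$
Condition on the past and on all $(\mathbf x_l^\perp,\varepsilon_l')$. This fixes the residuals and the component of $\widetilde\theta^{(t)}$ orthogonal to $\mathbf u$. The $\xi_l$ remain independent Gaussians, with means $-d\varepsilon_l'/(1+d^2)$. Hence $D=\mathbf u^{\mathrm T}\widetilde\theta^{(t)}$ has a Gaussian density $f$ with mean
$$d\,\Big(1-\frac{\eta_t\sum_lr_l\varepsilon_l'}{1+d^2}\Big).$$

Call the update *regular* if the bracket is nonnegative. Given the past, both $(r_l/\sqrt V)_l$ and $(\varepsilon'_l/\sqrt{1+d^2})_l$ are standard Gaussian vectors in $\mathbb R^b$. By Cauchy–Schwarz, the fraction is at most $C\eta_tR(b+L)$ with probability at least $1-p^{-6}$. By (2.1), all updates are regular with probability at least $1-p^{-5}$.

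Using extra randomness, declare a *meeting* at time $t$ with probability $\min\{1,f(-D)/f(D)\}$. Let $\kappa$ be the first meeting after $\tau$. On a meeting, $D$ has the even subdensity $\min\{f(D),f(-D)\}$. So on $\{\kappa=t\}$, the joint law of the past, $\mathbf r_t$ and $\widetilde\theta^{(t)}$ is unchanged when $\widetilde\theta^{(t)}$ is replaced by $U\widetilde\theta^{(t)}$.

Applying $U$ to all later predictors preserves the law of the data. By symmetry of the rules, the two replacements together reflect all iterates from time $\kappa$ on. They change neither the residuals nor the sorted absolute values. Thus the path $\theta'$ that equals $\theta$ before $\kappa$, and $U\theta$ from $\kappa$ on, has the same conditional law as $\theta$.

Initially $d\ge0$. At a regular update with $d\ge0$, a value $D\le0$ forces a meeting, because then $f(-D)\ge f(D)$. If all updates are regular, (A.1) therefore gives $\varsigma\theta_i^{(t)}\ge\theta_j^{(t)}$ for $\tau\le t<\kappa$. For $t\ge\kappa$ we have $\varsigma\theta_i'^{(t)}=\theta_j^{(t)}$. So $\varsigma\theta_i'\ge\theta_j$ at all times from $\tau$ on, which proves the lemma. ∎

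### A.2 Proof of Lemma 3.2

Fix a null coordinate $i$. By symmetry suppose $\theta_i^{(t_0)}>0$, and follow it until it first becomes nonpositive.

While it is positive, $r_l$ and $x_{l,i}$ have correlation $\rho\le0$. For independent standard normals $Z_l,Z_l'$ we can write
$$r_lx_{l,i}=\tfrac12\sqrt V\big[(1+\rho)Z_l^2-(1-\rho)Z_l'^2\big]\le\tfrac12\sqrt V(Z_l^2-Z_l'^2).$$
The gradient increment is therefore bounded above by a conditionally symmetric variable $Y$. The Paley–Zygmund inequality gives $\mathbb P(|Y|\ge\eta_*\sqrt b/2)\ge c$.

Let $h^2=c_1\eta_*^2bm/L$ with $c_1$ small. Since $m\ge CL$, we may assume $h\ge\eta_*\sqrt b$. Define the nondecreasing function
$$\psi(u)=(3-e^{-u/h})\,\mathbf 1\{u>0\}.$$
Shrinkage cannot increase $\psi$. For $u>0$ and $v\ge0$, the cases $v\ge u$ and $v<u$ give
$$\psi(u)-\frac{\psi(u+v)+\psi(u-v)}2\ \ge\ \min\Big\{\frac12,\ \frac{e^{-u/h}v^2}{2h^2}\Big\}.$$

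So the stopped process $\psi(\theta_i^{(t)})$ is a supermartingale with values in $[0,3]$. It loses at least $c\eta_*^2b/h^2$ in expectation at every step taken from $(0,h]$. From any time, the expected number of further such steps is thus at most $Cc_1m/L$. Applying Markov's inequality repeatedly, their total exceeds $m/2$ with probability at most $p^{-6}$, if $c_1$ is small.

With probability at least $1-p^{-5}$, every coordinate counted by $\mathcal K$ therefore exceeds $h$ in magnitude at $m/2$ or more of the times $t_0,\dots,t_0+m-1$. Summing $\|\theta^{(t)}\|^2\le R^2$ over these times gives $\mathcal K\le2R^2/h^2$. Since always $\mathcal K\le p$, the lemma follows. ∎

### A.3 Proof of Theorem 3.3

*Reductions.* Compose the burn-in and every rule with projection onto the ball of radius $R$. This preserves Definition 2.1 and does not change runs that stay in the ball. So we may assume $\|\theta^{(t)}\|\le R$ always.

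The refinement commutes with permutations of the predictors. We may therefore fix $S$, provided the burn-in permutes the predictors uniformly at random and permutes its answer back.

It suffices to prove $\mathbb P(\widehat\theta_j\ge a/2)\le1/20$ for each $j\in S$. Indeed, a squared error below $sa^2/8$ requires $\widehat\theta_j\ge a/2$ for more than half of $S$, and Markov's inequality applies.

*Change of measure.* Fix $j\in S$, and let $\theta_\circ$ be $\theta_*$ with entry $j$ set to zero. Let $\mathbb Q_t$ be the law under which the data follow $\theta_*$ through update $t$ and $\theta_\circ$ afterwards. Under $\mathbb Q_-$ all data, including the burn-in, follow $\theta_\circ$. Under $\mathbb Q_-$ the path of coordinate $j$ has the same law as that of each $i\notin S$.

Put $m=\lfloor c_2/(a^2bL)\rfloor$ with $c_2$ small. Taking $c$ in (3.1) small relative to $c_2$ ensures that $m\ge CL$, that $aL$ is small, and that $n+2bm\le3c_2/(a^2L)$.

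Under $\mathbb P$, each sample contributes $ax_j\varepsilon+a^2x_j^2/2$ to the log-likelihood ratio. By Bernstein's inequality, a sum of at most $n+2bm$ such terms exceeds one with probability at most $p^{-5}$. Hence
$$\mathbb P(F)\le e\,\mathbb Q_t(F)+p^{-5}\qquad\text{for }F\in\mathcal F_{t+2m}.\tag{A.2}$$
The same holds for $\mathbb Q_-$ and $F\in\mathcal F_{2m}$.

*First phase.* Let $T$ be the last time with $\eta_T\ge1/(100N)$, or $0$ if there is none. By (2.1), all stepsizes up to $T$ are at least $\eta_*=1/(100NW)$.

Consider the windows $I_k=[km,(k+1)m]$ contained in $[0,T]$. Let $F_0$ be the event that $\theta_j>0$ throughout $I_0$. For $k\ge1$, let $F_k$ be the event that this holds throughout $I_k$ but not throughout $I_{k-1}$.

For $k\ge1$, apply Lemma 3.1 under $\mathbb Q_{(k-1)m}$, at the first time in $I_{k-1}$ with $\theta_j\le0$. For $k=0$, use the equality in law under $\mathbb Q_-$. Average over $i\notin S$, and then apply Lemma 3.2 and (A.2). This gives
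$$\mathbb P(F_k)\le\frac{CR^2L}{\eta_*^2\,bm\,p}+Cp^{-5}.$$
Let $\Omega$ be the event that every window contains a time with $\theta_j\le0$. There are at most $N/(bm)$ windows, so (3.1) yields
$$\mathbb P(\Omega^c)\le\frac{CR^2W^2N^3a^4L^3}{p}+Cp^{-4}\le\frac1{100}.\tag{A.3}$$

Now let $2m\le t\le T$. On $\Omega$, coordinate $j$ is nonpositive at some time in $[t-2m,t]$. Lemma 3.1 with $I=\{t\}$, together with (A.2), gives
$$\mathbb P\big(\Omega,\ \theta_j^{(t)}>v\big)\le\frac e{p-s}\sum_{i\notin S}\mathbb Q_{t-2m}\big(|\theta_i^{(t)}|>v\big)+4p^{-5}.$$
For $t<2m$ the same bound holds with $\mathbb Q_-$. Integrate over $v\in[0,R]$ and use $\|\theta^{(t)}\|_1\le R\sqrt p$ to obtain
$$\mathbb E\big[(\theta_j^{(t)})_+\mathbf 1_\Omega\big]\le CR/\sqrt p\qquad(t\le T).\tag{A.4}$$

*Second phase.* For $t>T$ we have
$$\widetilde\theta_j^{(t)}=(1-b\eta_t)\theta_j^{(t-1)}+b\eta_ta+Z_t-Z_{t-1}.$$
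Here $Z$ is a martingale with $Z_T=0$ and $\mathbb EZ_M^2\le10R^2b\sum_{t>T}\eta_t^2\le R^2/N$. Also $\sum_{t>T}b\eta_t\le1/100$.

Whenever $\theta_j^{(t)}>0$, it is at most $\widetilde\theta_j^{(t)}$. Summing from the last nonpositive time in $[T,t]$, or from $T$ if there is none, gives
$$(\theta_j^{(t)})_+\le(\theta_j^{(T)})_++\frac a{100}+2\max_u|Z_u|.$$
By Doob's inequality, (A.4) and convexity, $\mathbb E[(\widehat\theta_j)_+\mathbf 1_\Omega]\le a/100+CR/\sqrt N$. With (A.3) and (3.1),
$$\mathbb P(\widehat\theta_j\ge a/2)\le\frac1{100}+\frac2{100}+\frac{CR}{a\sqrt N}\le\frac1{20}.\qquad∎$$

## B Deferred Proofs in §4

All times below are at most $\tau_*$. The conditional variance of $r_t$ then lies in $[1,1+64\beta]$. Put $\ell=KL$ and $h=\eta_0\ell/\lambda$, so that $H=2^Jh$.

Since $L^{A+7}/N\le\lambda^2\le c$, for large $p$ we have
$$\nu\lambda^2\ge L^{A+3},\qquad H\le\delta^2\lambda/100,\qquad L/p\le q\le\lambda,\qquad1\le z\le z_\infty.\tag{B.1}$$

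### B.1 The Good Event and Pathwise Estimates

Let $\mathbf e_t=r_t\mathbf x_t-\mathbf g_t$. For an interval $I=(t_1,t_2]$, let $\mu$ be its mass and let $H_I=(\ell/\lambda)\max_{t\in I}\eta_t$. If $K$ is large, the following hold for all $t$, $j$ and $I$ with probability at least $1-p^{-2}$:
$$\Big|\sum_{t\in I}\eta_te_{t,j}\Big|\le\frac{\lambda\mu}8+H_I,\tag{B.2}$$
$$\|\mathbf x_t\|_\infty\le z_\infty,\qquad2z_\infty|r_t|+1\le\ell,\tag{B.3}$$
$$\#\{j:|x_{t,j}|>z\}\le CLpq.\tag{B.4}$$

For (B.2), each $e_{t,j}$ is conditionally centered and subexponential. With $\gamma=c\lambda/\max_I\eta_t$, the conditional mean of $\exp(\pm\gamma\eta_te_{t,j})$ is at most $\exp(\gamma\eta_t\lambda/8)$. Markov's inequality and a union bound finish the argument. Gaussian tail bounds give (B.3).

For (B.4), the count is at most $z^2F^2$, where $F=\|(|\mathbf x_t|-z+1/z)_+\|$. The function $F$ is $1$-Lipschitz in $\mathbf x_t$, and $\mathbb EF^2\le Cpq$. Gaussian concentration gives $F^2\le C(pq+L)$ with probability at least $1-p^{-10}$.

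Two further events, each of probability at least $1-p^{-2}$, are added in §B.2 and §B.4. We work on the intersection.

At a reset $t$ of $j$, (4.1) and (B.3) give
$$|\theta_j^{(t)}|\le\eta_t\ell,\qquad|\theta_j^{(t-1)}|\le2\eta_t\ell.\tag{B.5}$$
Moreover, a nonzero value at a reset requires $|x_{t,j}|>z_t$. So after a reset in a warm-up block, the coordinate is zero for the rest of the cycle.

Let $G=\max_{t\in I}|g_{t,j}|$. If $I$ contains no reset of $j$, then $\theta_j$ has a constant sign $\varsigma$ on $[t_1,t_2]$, and (B.2) gives
$$\Big|\theta_j^{(t_2)}-\theta_j^{(t_1)}-\sum_{t\in I}\eta_tg_{t,j}+\varsigma\lambda\mu\Big|\le\frac{\lambda\mu}8+H_I.\tag{B.6}$$
If $I$ contains a reset, applying (B.6) after the last one gives
$$|\theta_j^{(t_2)}|\le2H_I+\mu(G-7\lambda/8)_+.\tag{B.7}$$
Applying (B.6) also before the first reset, and using (B.5), shows that in all cases
$$|\theta_j^{(t_2)}-\theta_j^{(t_1)}|\le\mu(G+2\lambda)+5H_I.\tag{B.8}$$

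### B.2 Proof of Lemma 4.2

By symmetry suppose $g_{t,j}\ge3\lambda$.

*Step 1: leaving the neighborhood of zero.* Fix a search block. Stop as soon as $|\theta_j|\ge4h$, the next $g_{t,j}$ is below $3\lambda$, or time $\tau_*$ is reached. We claim that, from any initial state, stopping occurs within the block with probability at least $1-p^{-10}$.

In units of $\eta_0$, one step takes $u$ to
$$u'=\mathrm{soft}(w,\lambda)\mathbf 1\{|w|>z|r|\},\qquad w=u+\xi,\quad\xi=rx_j .$$
The pair $(r,x_j)$ is Gaussian with covariance $\mathbb E\xi\ge3\lambda$. Its upper-tail events are therefore positively correlated.

Choose $\rho=C\sqrt{\log L}$ so that $z^2\mathbb E[r^2;|r|>\rho]\le1/L$. Put $\pi=\mathbb P(\mathcal N(0,1)\ge2\rho)$. We take the constant $A$ large enough that $\pi\ge L^{5-A}$. Let $u_0=z\rho\in[2,\ell]$ and $\kappa=\pi/(8\ell)$.

Define $f=f_+-f_-$ as follows. The convex function $f_+(u)$ equals $(u-u_0)_+^2$ for $u\le4\ell$ and continues along its tangent afterwards. The other part is $f_-(u)=\kappa(\ell-u)\mathbf 1\{u<0\}$. We show that
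$$\mathbb Ef(u')-f(u)\ge\kappa q\qquad\text{for every }u.\tag{B.9}$$
For large $K$, failure of (B.3) contributes $O(p^{-5})$ to each bound below. This is negligible because $q\ge1/p$.

If $u<0$, then $f(u')\ge\kappa\min(w-\ell,0)$. The expected gain is at least $\kappa[3\lambda-\mathbb E(\xi-\ell)_+]\ge\kappa q$.

Now let $u\ge0$. A negative $u'$ requires $|x_j|>z$ and has $|u'|\le|\xi|$. Hence
$$\mathbb Ef_-(u')\le2\kappa\ell q+O(p^{-5})=\pi q/4+O(p^{-5}).$$
It suffices to show that $f_+$ gains at least $\pi q/2$. Write $f_+(u')=f_+(w-\lambda)-\Lambda$, where the loss from hard thresholding satisfies $0\le\Lambda\le z^2r^2\mathbf 1\{|r|>\rho\}$. There are three cases.

- If $u\le u_0$, then $f_+(u)=0$. The event $\{r\ge2\rho,\ x_j>z\}$ has probability at least $\pi q/2$, and on it $u'\ge u_0+1$.
- If $u_0<u\le2\ell$, then $f_+(u+v)\ge f_+(u)+f_+'(u)v+\mathbf 1\{v\ge1\}$ for all $v$. Take $v=\xi-\lambda$. The gain is at least $\mathbb P(r\ge2,\ x_j\ge1)-1/L\ge c$.
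- If $u>2\ell$, then $\Lambda=0$ under (B.3), and $f_+'(u)\ge2\ell$. By convexity the gain is at least $4\ell\lambda-O(p^{-5})$.

This proves (B.9).

We have $|f(u)|\le8\ell(|u|+1)$. Before stopping, $|u|<4\ell/\lambda$, and the expected overshoot is at most $\mathbb E\max_t|\xi_t|\le CL$. By optional stopping, from any time in the block, the expected time until stopping or the end of the block is at most
$$\frac{CL^2}{\lambda\kappa q}\le\frac{C\nu}{L^2}.$$
Applying Markov's inequality on $cL^2$ successive subintervals proves the claim. We add it to the good event for all coordinates, search blocks and both signs.

*Step 2: surviving the warm-up.* Consider the cycle containing the first reset of $j$ in the epoch. At the end of this cycle, $\theta_j\ge0$. Otherwise its last reset occurred in block $0$ and left a value in $[-h,0)$. By (B.6), the coordinate would then have risen by at least $3\lambda\eta_0\nu-h>h$ by the end of block $1$, a contradiction.

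Suppose the epoch contains a further cycle. By Step 1, $|\theta_j|\ge4h$ at the start of its search block or at some time during it. The value is positive, since (B.5) and (B.6) keep negative values above $-2h$.

Let $h_k=2^{k-1}h$. If $\theta_j\ge4h_k$ and the following stepsizes are at most $2^{k-1}\eta_0$, then (B.6) keeps $\theta_j\ge3h_k$ up to the next reset. By (B.5), no such reset can occur.

So there is no further reset through block $1$. A reset-free block $k$ raises $\theta_j$ by at least $2^{k-1}\eta_0\nu\lambda\ge8h_k=4h_{k+1}$. By induction the cycle ends with $\theta_j\ge4H$, and no later reset occurs in the epoch. ∎

### B.3 Proof of Lemma 4.3

Let $t_0$ be the start of the epoch and put $\mathbf v=-\Sigma\zeta$. Let $E_j$ be the maximum of $|g_{t,j}-v_j|$ over this epoch and the next, up to time $\tau_*$. We have
$$\mathbf g_t-\mathbf v=-\Sigma(\Delta^{(t_0)}-\zeta)-\Sigma(\theta^{(t-1)}-\theta^{(t_0)}).$$
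With absolute values and inequalities taken entrywise, (B.8) and (B.1) give
$$E\le2\delta|\Sigma|(|\mathbf v|+E)+5\beta\delta\lambda\mathbf 1 .$$
The $\ell_2$ and $\ell_\infty$ operator norms of $|\Sigma|$ are at most $\beta$. For $\delta\le1/(40\beta)$, iteration yields
$$E_j\le d_j+\lambda/4,\qquad\mathbf d:=\sum_{k\ge1}(2\delta|\Sigma|)^k|\mathbf v|,\qquad\|\mathbf d\|\le4\delta\beta^2\|\zeta\|.\tag{B.10}$$
This estimate does not require either epoch to be completed.

Let $S=\mathrm{supp}(\theta_*)$, and first take $j\notin S$. If $j$ has a reset in the epoch, (B.7) gives $|\zeta_j'|\le\delta|v_j|+\delta d_j$. If it has none, (B.6) bounds its final magnitude by
$$|\zeta_j+\delta v_j|+\delta d_j+3H-\tfrac58\delta\lambda,$$
so that $|\zeta_j'|\le|\zeta_j+\delta v_j|+\delta d_j$.

For $j\in S$ we claim that, with $C$ absolute,
$$|\zeta_j'|\le|\zeta_j+\delta v_j|+C\delta(\lambda+d_j+\delta|v_j|).$$
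If $|v_j|\le d_j+4\lambda$, this follows from (B.8). Otherwise (B.10) shows that Lemma 4.2 applies. The epoch then splits into two reset-free intervals and one interval of mass at most $\delta^2$. Use (B.6) on the first two and (B.8) on the third.

Combining the coordinates,
$$\|\zeta'\|\le\big(\|\zeta+\delta\mathbf v\|^2+\delta^2\|\mathbf v\|^2\big)^{1/2}+C\delta\big(\|\mathbf d\|+\delta\|\mathbf v\|+\lambda\sqrt s\big).$$
Now $\|\zeta+\delta\mathbf v\|\le(1-\alpha\delta)\|\zeta\|$ and $\|\mathbf v\|\le\beta\|\zeta\|$. The right side is thus at most $(1-\alpha\delta+C\beta^2\delta^2)\|\zeta\|+C\delta\lambda\sqrt s$. Taking $\delta\le\alpha/(2C\beta^2)$ proves the lemma. ∎

### B.4 Proof of Lemma 4.4

By Lemma 4.3 and $s\lambda^2\le c$, we have $\|\zeta\|\le1$ at every epoch boundary up to $\tau_*$.

Fix $1\le t\le\tau_*$. Let $t_0$ be the start of the epoch before the one containing $t$, or $0$ if there is none. Define $\zeta,\mathbf v,\mathbf d$ at $t_0$, and put
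$$\omega_j=|\zeta_j|+\delta(|v_j|+d_j),\qquad Q=\{j\notin S:\omega_j\le H\}.$$
The set $Q$ is determined at time $t_0$, and $\|\omega\|\le1.1$.

On $[t_0,t]$, estimates (B.6), (B.7) and (B.10) give $|\theta_j|\le2\omega_j+3H$ for $j\notin S$. For $j\in S$, (B.8) gives $|\Delta_j|\le2\omega_j+\lambda$. Hence
$$\|\Delta^{(t)}_{Q^c}\|\le5\|\omega\|+\lambda\sqrt s\le7.$$
It remains to show $\|\theta_Q^{(t)}\|\le1$.

For $j\in Q$ we have $|\theta_j|\le5H$ and $|g_{u,j}|\le H/\delta+\lambda/4\le\lambda/2$ between $t_0$ and $t$. By (B.6), a reset-free interval lowers $|\theta_j|$ by at least $3\lambda\mu/8-H_I$.

For the last block of a cycle this amount exceeds $5H$, so that block contains a reset. Thus $\theta_Q=0$ at the start of the cycle containing $t$. In blocks $0$ and $1$ of that cycle, (B.7) gives $|\theta_j|\le2h$. Every $m=\lceil9\ell/\lambda^2\rceil$ consecutive steps there contain a reset. Since $m\le\nu$, the vector $\theta_Q$ vanishes from the end of block $1$ to the end of the cycle.

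So let $t$ lie in block $0$ or $1$, and let $t_1$ be the later of $t-m$ and the start of the cycle. Every $j\in Q$ has a reset in $(t_1,t]$. A *run* starts at such a reset with a nonzero value and lasts until the next reset, or until $t$. By (B.4), there are at most $k=CLpqm$ runs in total.

Define a predictable vector $\boldsymbol\varsigma_u$. Its entry $j$ is $\mathrm{sign}\,\theta_j^{(u-1)}$ if $j\in Q$ had a reset in $(t_1,u-1]$, and zero otherwise. Then $\|\boldsymbol\varsigma_u\|_0\le k$.

Along a run, $|\theta_j|$ starts at no more than $\eta_0\ell$ and has increments $\eta_0(\varsigma_{u,j}r_ux_{u,j}-\lambda)$. At the reset that ends a run, this expression is at least $-\eta_0\ell$. Summing over runs and using $|g_{u,j}|\le\lambda$,
$$\|\theta_Q^{(t)}\|_1\le2k\eta_0\ell+\eta_0\sum_{t_1<u\le t}\boldsymbol\varsigma_u^{\mathrm T}\mathbf e_u .$$

Stop this martingale before any step with $\|\boldsymbol\varsigma_u\|_0>k$. Its increments then have conditional subexponential norm at most $C\sqrt k$. By Bernstein's inequality it is at most $C\sqrt k(\sqrt{mL}+L)\le CkL$, with probability at least $1-p^{-10}$. We add this to the good event for every $t$.

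Using $\eta_0\le1/(\nu W)$ and the definitions of $q$ and $\lambda$,
$$\|\theta_Q^{(t)}\|^2\le2h\,\|\theta_Q^{(t)}\|_1\le\frac{C\eta_0^2L^4pq}{\lambda^3}\le\frac{CL^{A+13}\,p}{W^2N^3\lambda^4}=CL^{-A-1}\le1 .$$
Hence $\|\Delta^{(t)}\|\le8$ for every $t\le\tau_*$, and $\tau_*=\infty$. ∎

### B.5 Proof of Theorem 4.5

The map (4.1) satisfies Definition 2.1, also after the final soft threshold. Condition (2.1) holds because $\eta\le1/\nu\le L^{-A-3}$.

Lemma 4.4 bounds the iterates. Applying Lemma 4.3 over $\lfloor\delta L^2/2\rfloor$ epochs gives a final value $\|\zeta\|\le1/p+C\lambda\sqrt s$. The output equals $\zeta_j$ for $j\notin S$, and $|\widehat\theta_j-\theta_{*,j}|\le|\zeta_j|+4H$ for $j\in S$. Hence $\|\widehat\theta-\theta_*\|\le C\lambda\sqrt s$. ∎

## C Deferred Proof in §2

### C.1 Proof of Theorem 2.3

We use two classical facts for $\Sigma=I_p$ (Wainwright, 2019, Chapters 15 and 7).

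- With at most $2N$ samples, every estimator has squared error at least $cs/N$ with probability greater than $1/10$, for some $\theta_*\in\Theta_s$.
- With $n\ge CsL$ samples, the Lasso has squared error at most $CsL/n$ with probability at least $9/10$.

*Lower bound.* Let $u=\min\{1/s,\ 1/n,\ 1/B,\ \sqrt p/(WN^{3/2})\}$, so that $\mathfrak r\le s/N+su$. Put $a^2=c'u/L^2$ with $c'$ small.

If $a^2\ge CR^2/N$, Theorem 3.3 gives $\mathcal E\ge sa^2/8$. Otherwise $su\le CL^2s/N$. In both cases, combining with $\mathcal E\ge cs/N$ gives $\mathcal E\ge c\,\mathfrak r/L^2$.

*Upper bound.* The zero estimator gives $\mathcal E\le1$. This also covers each bound below when its sample size condition fails.

Returning the Lasso burn-in, projected onto the unit ball, gives $\mathcal E\le CsL/n$. Theorem 4.5 with ratio $\min(W,\sqrt{p/N})$ gives
$$\mathcal E\le L^C\Big(\frac sN+\frac{s\sqrt p}{WN^{3/2}}\Big).$$

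Finally, let $b=\min(B,\lfloor N/L^2\rfloor)$ and suppose $b\ge CsL$. Start from zero, set $b\eta_t=\gamma:=c_0/(2R)$, and soft-threshold at $\gamma\lambda$ with $\lambda=C\sqrt{L/b}$. By Bernstein's inequality, with probability at least $1-1/p$, the batch-averaged gradient noise has sup-norm at most $\lambda$ as long as $\|\Delta^{(t)}\|\le3$.

By induction, null coordinates stay at zero and the others satisfy $|\Delta_j^{(t)}|\le(1-\gamma)^t|\theta_{*,j}|+2\lambda$. After $\lfloor L^2\rfloor$ updates this gives $\mathcal E\le CsL/B+CsL^3/N$.

The smallest of these four bounds is at most $L^C\mathfrak r$. ∎

## D Further Remarks and Directions

**Bounded iterates.** Theorem 3.3 says nothing about runs that leave the ball of radius $R$ and later return. Its dependence on $R$ is explicit, so a polylogarithmic radius changes only logarithmic factors. We do not know whether the requirement can be removed.

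**Scope of the class.** Momentum buffers, error feedback, coordinate-specific stepsizes and rescaling of the output are not covered by the lower bound.

**Logarithmic factors and distributions.** We have not optimized the powers of $\log p$, and the exponent $A$ depends on $\beta$. Both proofs use Gaussian data. The reflection argument in particular relies on an exact conditional Gaussian law.
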